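# Estimation of Large Families of Bayes Factors with a Growing Skeleton

Claude

*Autonomous unpublished manuscript*

*Abstract:* A family of Bayes factors can be estimated from $n$ Markov chain draws by using its values at a few "skeleton" points to form control variates. For a fixed skeleton, the estimate is known to be asymptotically normal at rate $n^{-1/2}$. We let the skeleton grow, assuming that the chains are geometrically mixing and that the skeleton values are known. If the importance weights are smooth in the hyperparameter and have bounded $q$th moments, then $n^{o(1)}$ points give a uniform Gaussian approximation at rate $n^{-\gamma}$, for any $1/2<\gamma<1-1/q$. For one-parameter exponential families whose statistic is nonnegative and has an exponential posterior tail, we find the minimax skeleton to leading exponential order. There we obtain normal limits for every $\gamma<(1+\mathsf K)/2$, where $\mathsf K>\pi/2$ is a complete elliptic integral. Examples show that beyond either exponent the linear term of the estimate is no longer asymptotically standard normal. For smooth families we also treat estimated skeleton values.

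*Key words and phrases:* Bayes factors, control variates, importance sampling, Markov chain Monte Carlo, optimal design, Zolotarev points.

## 1. Introduction

Consider a Bayesian model with likelihood $\ell_y(\theta)$ and candidate priors $\{\nu_h,\ h\in\mathcal H\}$. Let $m_h=\int\ell_y\nu_h\,d\theta\in(0,\infty)$ be the marginal likelihood, and let $\pi_h$ be the posterior. To compare the priors we need the Bayes factor $B(h)=m_h/m_{h_1}$ at a great many values of $h$. An importance sampling estimate requires a pass through the sample for each value, so it is important to obtain high accuracy from a small sample.

Doss (2010) does this in two stages. Long runs first determine $B$ at skeleton points $h_1,\dots,h_k$. Short runs from the corresponding posteriors, of total length $n$, then give a regression estimate $\hat B_{\rm reg}(h)$ whose control variates are built from those values. His Theorem 1 takes the skeleton values as known, and assumes geometric ergodicity, a moment of order $2+\epsilon$, and a nonsingular design matrix. It states that
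$$n^{1/2}\big(\hat B_{\rm reg}(h)-B(h)\big)\xrightarrow{d}\mathcal N\big(0,\sigma^2(h)\big).\tag{1.1}$$
He leaves open how many skeleton points to use and where to put them. He also observes that least squares need not give the best coefficients for Markov chain output.

Later work accounts for the first-stage error (Buta and Doss (2011)), allows polynomial ergodicity (Roy, Tan and Flegal (2018)), and gives functional limit theorems for related estimates (Doss and Park (2018)). In these results the skeleton is fixed and the rate is $n^{-1/2}$.

In this paper we let the skeleton grow with $n$. The difficulty is that a skeleton which makes $\sigma(h)$ small also makes the design matrix nearly singular, and can push the residual variance into regions that the chains never visit. We determine how far one can go before this happens. The chains are assumed geometrically mixing throughout, and Theorem 1 is a general version of (1.1) from which we derive the main results.

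1. Suppose the importance weights are smooth in $h$, on a compact set of any dimension, and have bounded $q$th moments. We give a rule for choosing $n^{o(1)}$ skeleton points that yields a Gaussian approximation to the whole surface at rate $n^{-\gamma}$, for any $1/2<\gamma<1-1/q$ (Theorem 2).
2. Suppose the priors form a one-parameter exponential family whose statistic is nonnegative and has an exponential posterior tail. We find the variance of every skeleton to leading exponential order, and hence the minimax skeleton. We also give an explicit threshold below which normality holds. The resulting rates are faster than $n^{-1}$ (Theorem 3).
3. Both ranges of rates are sharp, in the sense that in explicit examples the normal limit for the linear term of the estimate fails beyond them.

These rates, like (1.1), refer to known skeleton values. If the values come from $N$ first-stage draws, an error of order $N^{-1/2}$ remains. For smooth bounded weights we show that $n=N^{1/2+\epsilon}$ then suffices to reproduce the estimate based on all $N$ draws. We also show that, for fixed chains with compact Markov operators of norm less than one, least squares becomes optimal as the skeleton grows.

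Section 2 states the results and Section 3 illustrates them. Section 4 discusses related work, and the Appendix contains the proofs.

## 2. Estimation with a Growing Skeleton

A skeleton is a set of distinct points $h_1,\dots,h_J$ at which $d_j=B(h_j)$ is known. At the first $k\le J$ points we run independent chains $\theta_i^{(l)}$, $i=1,\dots,n_l$, with invariant densities $\pi_{h_l}$. Let $n=\sum n_l$ and $a_l=n_l/n$. All of these objects may depend on $n$. Define
$$p=\sum_{l=1}^k a_l\pi_{h_l},\qquad D=\sum_{l=1}^k a_l\nu_{h_l}/d_l,\qquad Y_h=\nu_h/D,$$
and assume that $\nu_h$ vanishes wherever $D$ does. We write $Pf=\int fp\,d\theta$, $P_nf$ for the average of $f$ over the $n$ draws, and $\|f\|_q$ for the norm in $L^q(p)$. Then $PY_h=B(h)$.

Let $V$ be the span of $Y_{h_1},\dots,Y_{h_J}$. It contains $\sum_{l\le k}a_lY_{h_l}/d_l=1$. Let $\hat Y_h=\sum_j\hat c_j(h)Y_{h_j}$ minimize $P_n(Y_h-v)^2$ over $v\in V$, and put
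$$\hat B_{\rm reg}(h)=P\hat Y_h=\sum_{j=1}^J\hat c_j(h)\,d_j .$$
When $J=k$ this is the estimate of Doss (2010). For any $J$ it is a weighted sum of the $n$ values $\nu_h(\theta_i^{(l)})$ with weights that do not involve $h$. Additional skeleton points therefore do not increase the cost of a new value of $h$.

Let $U_h$ be the residual from the projection of $Y_h$ on $V$ in $L^2(p)$. Since $\pi_{h_l}/p=Y_{h_l}/d_l\in V$, it has mean zero under each $\pi_{h_l}$, $l\le k$. For stationary chains define
$$\Sigma(f,f')=\sum_{l=1}^ka_l\sum_{g=-\infty}^{\infty}{\rm Cov}\big(f(\theta_0^{(l)}),f'(\theta_g^{(l)})\big),\qquad\sigma^2(h)=\Sigma(U_h,U_h).$$
This is the variance in (1.1). With $E_h=Y_h-\hat Y_h$ and $g_n=\lceil\log^2n\rceil$, we estimate it by
$$\hat\sigma^2(h)=\frac1n\sum_{l=1}^k\ \sum_{|i-i'|\le g_n}E_h(\theta_i^{(l)})E_h(\theta_{i'}^{(l)}).$$

We say that *property* (N) holds along a sequence $h=h^{(n)}$ if each of
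$$\frac{n^{1/2}(\hat B_{\rm reg}(h)-B(h))}{\sigma(h)},\qquad\frac{n^{1/2}(\hat B_{\rm reg}(h)-B(h))}{\hat\sigma(h)},\qquad\frac{n^{1/2}P_nU_h}{\sigma(h)}\tag{2.1}$$
converges in distribution to $\mathcal N(0,1)$. We call the last ratio the *linear term*. It is the standardized error when the population regression coefficients are used.

A bound $O_p(n^{c+o(1)})$ means $O_p(n^{c+\epsilon})$ for every $\epsilon>0$. The constant $C$ may change from line to line.

### 2.1. Asymptotic normality

We refer to the following conditions.

**C1** The chains are stationary, and their $\beta$-mixing coefficients at lag $g$ are at most $C\rho^g$, where $C$ and $\rho<1$ do not depend on $n$ or $l$.

**C2** $J=n^{o(1)}$.

**C3** For some $q\in(2,\infty)$ and $\delta>0$, and all large $n$, every $v\in V$ satisfies $\|v\|_q\le\Lambda_n\|v\|_2$, where $\Lambda_n=n^{1/2-1/q-\delta}$.

The stationary versions of finitely many geometrically ergodic chains satisfy C1 (see Jones (2004)). For such chains, any burn-in tending to infinity brings the output within $o(1)$ of stationarity in total variation, so our results apply after burn-in.

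**Theorem 1.** *Assume C1–C3, and let $\eta=\delta/13$. Let $\mathcal H_n$ be a set of $n^{o(1)}$ hyperparameter values, and for $h\in\mathcal H_n$ let $r_h>0$ satisfy $\|U_h\|_2\le r_h$ and $\|U_h\|_q\le\Lambda_nr_h$. Then the fit $\hat Y_h$ is unique with probability tending to one. On a suitable probability space there is a centered Gaussian vector $G_n$ with covariances $\Sigma(U_h,U_{h'})$ such that, uniformly in $h\in\mathcal H_n$,*
$$n^{1/2}\big(\hat B_{\rm reg}(h)-B(h)\big)=n^{1/2}P_nU_h+O_p(r_hn^{-\eta})=G_n(h)+O_p(r_hn^{-\eta}),$$
$$\hat\sigma^2(h)=\sigma^2(h)+O_p(r_h^2n^{-\eta}).$$
*In particular, (N) holds along any sequence for which $r_h/\sigma(h)\le n^{o(1)}$.*

For a fixed design with $J=k$, the space $V$ consists of bounded functions, so C2 and C3 are automatic. Theorem 1 then gives (1.1), without the nonsingularity condition.

### 2.2. Choice of the skeleton for a smooth family

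Here we keep the chains fixed and add skeleton points from $\mathcal H$.

**D1** The points $h_1,\dots,h_k$, the proportions $a_l$, and the transition functions are fixed, and C1 holds. These $k$ points need not lie in $\mathcal H$.

**D2** The set $\mathcal H\subset\mathbb R^s$ is compact, and $\nu_h(\theta)$ is continuous in $h$. On a neighborhood of $\mathcal H$, the map $h\mapsto Y_h$ is infinitely differentiable into $L^2(p)$ and bounded in $L^q(p)$, for some $q\in(2,\infty)$.

We take $Y_{h_1},\dots,Y_{h_k}$ to be linearly independent; otherwise the redundant ones are left out of (2.3) below. Fix $\gamma\in(1/2,1-1/q)$ and put $r=n^{1/2-\gamma}$. Let $\langle\cdot,\cdot\rangle_*$ be a positive semidefinite bilinear form such that, for some $\epsilon>0$,
$$\big|\langle Y_h,Y_{h'}\rangle_*-P(Y_hY_{h'})\big|\le r^2n^{-\epsilon},\qquad h,h'\in\mathcal H\cup\{h_1,\dots,h_k\}.\tag{2.2}$$
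This may be the exact inner product. It may also be an estimate from an independent pilot run (Section 2.5), on which we then condition. Define
$$\Psi=r^{-J}\det\big(\langle Y_{h_i},Y_{h_j}\rangle_*\big)_{i,j\le J}^{1/2}.\tag{2.3}$$
A *move* adds, deletes, or exchanges one point of $\mathcal H$, leaving $h_1,\dots,h_k$ in place. A skeleton is *stable* if $\Psi>0$ and no move more than doubles $\Psi$. To find one, start from $h_1,\dots,h_k$ and make such moves while any exist, giving priority to deletions.

**Theorem 2.** *Assume D1, D2 and (2.2), with $1/2<\gamma<1-1/q$. For large $n$ the search terminates, and any sequence of stable skeletons has the following properties.*

*(a) $J=n^{o(1)}$. If the map in D2 is real analytic into $L^2(p)$, then $J=O(\log^sn)$.*

*(b) $\sup_hn^{-1/2}\sigma(h)=O(n^{-\gamma}\log^{1/2}n)$ and $\sup_h|\hat B_{\rm reg}(h)-B(h)|=O_p(n^{-\gamma+o(1)})$.*

*(c) There are $\eta>0$ and continuous centered Gaussian processes $G_n$, with covariances uniformly within $n^{-2}$ of $\Sigma(U_h,U_{h'})$, such that*
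$$\sup_{h\in\mathcal H}\big|\hat B_{\rm reg}(h)-B(h)-n^{-1/2}G_n(h)\big|=O_p(n^{-\gamma-\eta}).$$

*(d) Property (N) holds along any sequence with $n^{-1/2}\sigma(h)\ge n^{-\gamma-o(1)}$.*

Some restriction is needed in (d), since $\sigma$ vanishes at the skeleton points, and may vanish everywhere if the family spans a finite-dimensional space. The next result shows that the range of $\gamma$ cannot in general be extended past $1-1/q$.

**Proposition 1.** *For each $q>2$ there is an analytic family satisfying D1 and D2, with independent draws, that has the following property. If any sequence of skeletons satisfies $\sup_hn^{-1/2}\sigma(h)=O(n^{-\gamma})$ with $\gamma>1-1/q$, then the fit is nonunique with probability tending to one. Moreover, the linear term fails to converge to $\mathcal N(0,1)$ along every sequence with $\sigma(h)>0$.*

### 2.3. One-parameter exponential families

Let $\mathcal H=[h_1,h_1+\Delta]$, and suppose that
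$$\nu_h(\theta)=c(h)\,e^{-(h-h_1)T(\theta)}\,\nu_{h_1}(\theta),\qquad T\ge0.\tag{2.4}$$
Assume that under $\pi_{h_1}$ the law of $T$ has, for large $t$, a density $f_T$ with
$$t^{-1}\log f_T(t)\to-2\alpha,\qquad0<\alpha<\infty.\tag{2.5}$$
Let $Q_l$ be the Markov operator of chain $l$, acting on the mean-zero functions in $L^2(\pi_{h_l})$. We use one more condition, which follows from C1 when the chains are reversible.

**C4** The norms $\|Q_l\|$ are bounded by a constant less than one.

Put $b=\alpha+\Delta$, $\kappa=\alpha/b$, $\lambda(h)=\alpha+h-h_1$, and $\lambda_j=\lambda(h_j)$. Let
$$\mathsf K=\int_0^{\pi/2}(1-\kappa^2\sin^2x)^{-1/2}\,dx,$$
and let $\mathsf K'$ be the same integral with $1-\kappa^2$ in place of $\kappa^2$. Define a probability distribution on $[\alpha,b]$, and a weighted count of the skeleton points, by
$$\xi(dx)=\frac{b\,dx}{\mathsf K'\sqrt{(x^2-\alpha^2)(b^2-x^2)}},\qquad A_n=4\alpha\sum_{j=1}^J\frac1{\lambda_j}.$$
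The symbol $e^{o(J)}$ denotes a factor that, for each $\epsilon>0$, lies between $C_\epsilon^{-1}e^{-\epsilon J}$ and $C_\epsilon e^{\epsilon J}$, uniformly over skeletons and over $h$.

**Theorem 3.** *Assume (2.4), (2.5), C1 and C4. Consider skeletons in $\mathcal H$ and allocations with $a_1\ge1/(CJ)$.*

*(a) For every skeleton and every $h\in\mathcal H$,*
$$\sigma(h)=e^{o(J)}\prod_{j=1}^J\left|\frac{\lambda(h)-\lambda_j}{\lambda(h)+\lambda_j}\right|.$$
*The infimum of $\sup_h\sigma(h)$ over skeletons of size $J$ is $e^{o(J)}\exp(-\pi J\mathsf K/\mathsf K')$. This rate is attained whenever the empirical distribution of the $\lambda_j$ converges to $\xi$.*

*(b) If $\limsup A_n/\log n<1$, then (N) holds along every sequence of points outside the skeleton.*

*(c) Suppose that $k=1$, the draws are independent, and $T$ is exactly exponential under $\pi_{h_1}$. If $\liminf A_n/\log n>1$, then the linear term fails to converge to $\mathcal N(0,1)$ along every sequence of points outside the skeleton.*

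*(d) Let $\gamma^*=(1+\mathsf K)/2$. For each $\gamma<\gamma^*$ there are skeletons of size $O(\log n)$ that satisfy the hypothesis of (b) and have $\sup_hn^{-1/2}\sigma(h)=O(n^{-\gamma})$. Any skeletons that achieve this bound with $\gamma>\gamma^*$ have $\liminf A_n/\log n>1$.*

The allocations covered include a single chain at $h_1$, and also chains of equal length at all $J$ points. Since $\mathsf K>\pi/2$, we always have $\gamma^*>1/2+\pi/4>1.28$.

### 2.4. The effect of Markov dependence

Least squares minimizes the variance appropriate to independent draws. For a growing skeleton, this can be the right criterion even when the draws are dependent.

**Proposition 2.** *Assume D1 and C4, and that each $Q_l$ is compact. Suppose $\|U_h\|_2\to0$ for each $h\in\mathcal H$, as happens in Theorem 2. Then, uniformly over the $h\in\mathcal H$ with $U_h\ne0$,*
$$\frac{\sigma^2(h)}{\|U_h\|_2^2}\to1\qquad\text{and}\qquad\frac{\inf_{v\in V}\Sigma(Y_h-v,Y_h-v)}{\sigma^2(h)}\to1 .$$

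Thus the autocorrelations disappear from the variance, and no other choice of coefficients is asymptotically better.

### 2.5. Estimated values at the skeleton points

Return to the setting of Theorem 2. Suppose a first stage, independent of the skeleton and of the second stage, consists of stationary runs of the same $k$ chains with lengths $a_lN$. Write $\tilde P_N$ for its average. Suppose it provides estimates $\hat d_l=d_l+O_p(N^{-1/2})$ for $l\le k$, and let $\hat D$ be $D$ with these substituted. The estimate
$$\tilde B(h)=\tilde P_N(\nu_h/\hat D)$$
is of the type studied by Kong et al. (2003), and costs $N$ operations for each $h$.

We compute $\tilde B$ only at the skeleton points. We then regress $\nu_h/\hat D$ on the functions $\nu_{h_j}/\hat D$ over the second-stage draws, obtaining coefficients $\check c_j(h)$, and set $\check B(h)=\sum_j\check c_j(h)\tilde B(h_j)$.

**Proposition 3.** *Under the conditions of Theorem 2, if $n\le N\le n^2$ then*
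$$\sup_{h\in\mathcal H}\big|\check B(h)-\tilde B(h)-\{\hat B_{\rm reg}(h)-B(h)\}\big|=O_p\big(N^{-1/2}n^{1/2-\gamma+o(1)}\big).$$
*If also $n\ge N^c$ for some $c>1/(2\gamma)$, then $\sup_h|\check B(h)-\tilde B(h)|=o_p(N^{-1/2})$.*

*If $q>4$, an independent pilot run of the same kind, of size $N\ge n^{c'}$ with $c'>4\gamma-2$, gives a form $\langle Y_h,Y_{h'}\rangle_*=\tilde P_N(\nu_h\nu_{h'}/\hat D^2)$ that satisfies (2.2) with probability tending to one.*

So the first-stage error is not amplified, although the design matrix is nearly singular. With a fixed skeleton, by contrast, the second-stage variance $\sigma^2(h)/n$ dominates whenever $\sigma(h)>0$ and $n=o(N)$.

## 3. Illustration

*A hierarchical model.* In the meta-analysis of Doss (2010), the study effects have a $t$ distribution with $v$ degrees of freedom, and their precision $x$ has a Gamma$(\varepsilon,\varepsilon)$ prior. Let $h=(v,\varepsilon)$ range over a compact rectangle. Suppose one chain is run at a point $(v',\varepsilon')$ whose coordinates are smaller than those of every point in the rectangle.

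For complex $(v,\varepsilon)$ near the rectangle, the $t_v$ density is bounded in modulus by a multiple of the $t_{v'}$ density, and $|(xe^{-x})^{\varepsilon}|\le(xe^{-x})^{\varepsilon'}$. Hence $Y_h(\theta)$ is holomorphic in $h$ and bounded uniformly in $\theta$, so D2 holds in its analytic form for every $q$. If the chains are geometrically ergodic, $O(\log^2n)$ skeleton points give the conclusions of Theorem 2 for any $\gamma\in(1/2,1)$.

*A Poisson model.* Let $\theta$ be a Poisson mean with an exponential prior of rate $h\in[1,2]$, and let any count be observed. Here $T=\theta$, $\alpha=1$ and $\kappa=1/2$, so $\mathsf K\approx1.686$ and $\mathsf K'\approx2.157$. Asymptotically, each further optimally placed point divides the largest standard error by about $11.7$ on geometric average. With that placement, (N) holds for $J\sim c\log n$ when $c<\mathsf K'/(2\pi)\approx0.343$, and $\gamma^*\approx1.34$. When the count is zero, Theorem 3(c) shows that (N) fails for $c>\mathsf K'/(2\pi)$.

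## 4. Discussion

The closest limit theorem is that of Portier and Segers (2019). For independent draws, they prove normality with a growing number of control variates under leverage and Lindeberg conditions, and they note that the rate can exceed $n^{-1/2}$. Our Theorem 1 uses the same least squares decomposition. It allows fewer control variates than theirs, but covers several Markov chains and gives a joint approximation. Our main contribution is to construct skeletons for which the conditions hold, and to locate where normality ends. Logarithmic thresholds on the number of basis functions appear in another setting in Glasserman and Yu (2004).

Using members of a parametric family as control variates for the others is the reduced basis method of Boyaval and Lelièvre (2010). Blel, Ehrlacher and Lelièvre (2021) analyze greedy selection from independent samples, with the same computational aim as Proposition 3. Criterion (2.3) is a penalized form of the maximal volume principle of Goreinov and Tyrtyshnikov (2001). Comparisons of selected subspaces with best approximating ones are in Binev et al. (2011). Our search is also a precise version of Doss's suggestion to add or move points according to a pilot run.

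Roy and Evangelou (2019) give numerical methods for choosing the skeleton. Papaspiliopoulos, Stumpf-Fétizon and Weare (2026) prove consistency of an umbrella sampling estimate as its grid becomes dense. The extremal problem behind Theorem 3(a) is Zolotarev's, and $\xi$ is the classical limiting distribution of its solution (see Beckermann and Townsend (2017)). Our inequalities for exponential sums are of the kind developed in Borwein and Erdélyi (1995). We are not aware of an earlier appearance of the threshold in Theorem 3 or of the exponent $\gamma^*$.

Our sharpness results concern property (N) in the stated examples, and leave the endpoints open. They do not exclude a different limit theory beyond the threshold, and they are not lower bounds for all algorithms. Interpolation in $h$ and multilevel methods (Heinrich (2001)) also exploit smoothness.

## Appendix: Proofs

### A.1. Proof of Theorem 1

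Let $c_g(f,f')=\sum_la_l|{\rm Cov}(f(\theta^{(l)}_0),f'(\theta^{(l)}_g))|$. Davydov's (1968) inequality bounds a covariance by $C\beta^{1/2-1/q}$ times the product of an $L^2$ norm and an $L^q$ norm, where $\beta$ is the mixing coefficient. Applying it to each chain, and then using the Cauchy–Schwarz and Jensen inequalities, we get
$$c_g(f,f')\le\|f\|_2\min\{\|f'\|_2,\ C\rho_1^{|g|}\|f'\|_q\},\qquad\rho_1=\rho^{1/2-1/q}.\tag{A.1}$$
Therefore, if $\|f'\|_2\le1$ and $\|f'\|_q\le x$ with $x\ge2$,
$$\sum_gc_g(f,f')\le C\|f\|_2\log x,\qquad\sum_g|g|\,c_g(f,f')\le C\|f\|_2\log^2x.\tag{A.2}$$

**Lemma 1.** *Assume C1 and $k=n^{o(1)}$. Let $f=(f_1,\dots,f_K)^\top$, where $K=n^{o(1)}$, $\|f_j\|_2\le1$ and $\|f_j\|_q\le\Lambda_n$. Put*
$$\Gamma_g=\sum_la_lE\,f(\theta_0^{(l)})f(\theta_g^{(l)})^\top,\qquad\hat\Gamma_g=\frac1n\sum_l\sum_{i\le n_l-g}f(\theta_i^{(l)})f(\theta_{i+g}^{(l)})^\top .$$
*Then $\max_{0\le g\le g_n}\|\hat\Gamma_g-\Gamma_g\|=O_p(n^{-\delta/2+o(1)})$. Also, there is a centered Gaussian vector $G$ with covariances $\Sigma(f_j,f_{j'})$ such that $|n^{1/2}(P_n-P)f-G|=O_p(n^{-\delta/13})$.*

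**Proof.** *Truncation.* Let $M=n^{1/2-\delta/2}$ and $\bar f_j=f_j1\{|f_j|\le M\}$. Since $(\Lambda_n/M)^q\le n^{-1-\delta}$,
$$P1\{|f_j|>M\}\le n^{-1-\delta},\qquad\|f_j-\bar f_j\|_1\le n^{-1/2-\delta},\qquad\|f_j-\bar f_j\|_2\le n^{-\delta}.$$
So $f=\bar f$ at every draw with probability at least $1-Kn^{-\delta}$. By these bounds and (A.2), truncation changes the entries of $n^{1/2}Pf$, $\Gamma_g$ and $\Sigma$ by $O(n^{-\delta}\log n)$. We may therefore assume $|f_j|\le M$.

*Lagged products.* The summands in an entry of $\hat\Gamma_g$ are bounded by $M^2$. Their second moments, averaged with weights $a_l$, are at most $M^2$. Use the second moments for separations up to $2g_n$, and C1 for larger separations. The variance of the entry is then at most
$$n^{-1}\{(4g_n+1)M^2+CM^4\rho^{g_n}\}=O(g_nn^{-\delta}).$$
Its bias is at most $kg_nM^2/n$. Summing the mean squared errors over the $K^2(g_n+1)$ entries proves the first assertion.

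*Blocking.* Center $f$ within each chain. Cut each chain into blocks of length $L=\lceil n^{\delta/4}\rceil$, each followed by a gap of length $g_n$, leaving a final piece shorter than $L+g_n$. In each coordinate of $n^{1/2}(P_n-P)f$, the final pieces contribute at most $2Mk(L+g_n)n^{-1/2}=n^{-\delta/4+o(1)}$. By (A.2), the gaps contribute a term of variance $O(g_nL^{-1}\log n)$.

Berbee's (1979) lemma replaces a block by a copy independent of the preceding blocks, with error probability at most the $\beta$-mixing coefficient. Hence we may take all the blocks to be independent, except on an event of probability at most $Cn\rho^{g_n}\to0$. The block sums $X_i$, normalized by $n^{1/2}$, satisfy $|X_i|\le2K^{1/2}LMn^{-1/2}$ and $\sum E|X_i|^2\le CK\log n$. Thus $\sum E|X_i|^3\le n^{-\delta/4+o(1)}$.

Yurinskii's coupling (Pollard (2002, Chap. 10)) gives, for any $x>0$, a centered Gaussian vector $G'$ with the covariance of $\sum X_i$ such that
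$$\Pr\Big(\Big|\sum X_i-G'\Big|>3x\Big)\le Cz\Big(1+\frac{|\log z|}K\Big),\qquad z=Kx^{-3}\sum E|X_i|^3 .$$
With $x=n^{-\delta/13}$ we have $z\to0$.

*The covariance.* If chain $l$ has $b_l$ blocks, its lag-$g$ covariance enters ${\rm Var}(G')$ with weight $(b_lL/n)(1-|g|/L)_+$ in place of $a_l$. Also $0\le a_l-b_lL/n\le a_lg_n/L+L/n$. By (A.2), each entry of ${\rm Var}(G')$ is within
$$C\big(g_nL^{-1}\log n+L^{-1}\log^2n+kLM^2/n\big)=n^{-\delta/4+o(1)}$$
of $\Sigma(f_j,f_{j'})$. Positive semidefinite matrices satisfy $\|S_1^{1/2}-S_2^{1/2}\|\le\|S_1-S_2\|^{1/2}$. So $G'$ can be coupled with $G$ with error $O_p(n^{-\delta/8+o(1)})$. ∎

Let $\phi$ be a vector whose entries form an orthonormal basis of $V$. Apply Lemma 1 to $\phi$ together with the functions $U_h/r_h$, $h\in\mathcal H_n$. The case $g=0$ gives $\|P_n\phi\phi^\top-I\|\to0$ in probability, which proves uniqueness. Since $P(\phi U_h)=0$, it also gives
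$$z_h:=(P_n\phi\phi^\top)^{-1}P_n(\phi U_h)=O_p(r_hn^{-\delta/2+o(1)})$$
uniformly in $h$.

Now $E_h=U_h-z_h^\top\phi$. Because $1\in V$, we have $P_nE_h=0$ and $PU_h=0$. Hence
$$\hat B_{\rm reg}(h)-B(h)=-PE_h=P_nU_h-z_h^\top(P_n-P)\phi.$$
By (A.2), $|(P_n-P)\phi|=O_p(n^{-1/2+o(1)})$. Together with Lemma 1, this gives both expansions.

Finally, $\hat\sigma^2(h)/r_h^2$ is a sum of $2g_n+1$ quadratic forms in the matrices $\hat\Gamma_g$. They are evaluated at a vector within $|z_h|/r_h$ of the coordinate vector corresponding to $U_h/r_h$. Since $\|\Gamma_g\|\le K$, replacing $\hat\Gamma_g$ by $\Gamma_g$ and $z_h$ by $0$ costs $O_p(n^{-\delta/2+o(1)})$. As $U_h$ is centered under every $\pi_{h_l}$, what remains is the series for $\sigma^2(h)/r_h^2$ truncated at lag $g_n$. By (A.1), its tail is $O(\Lambda_n\rho_1^{g_n})$. ∎

### A.2. Proof of Theorem 2

Multiply $Y_h$ by a smooth cutoff that equals one on $\mathcal H$, and expand the result in a Fourier series on a large cube. This gives
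$$Y_h=\sum_{j\ge1}e_j(h)F_j,\qquad h\in\mathcal H,\tag{A.3}$$
where the $e_j$ are sines and cosines, $\|F_j\|_q\le C$, and $\|F_j\|_2$ decreases faster than any power of $j$. Since $\sum|F_j|<\infty$ almost everywhere and both sides are continuous in $h$, (A.3) holds for all $h$ outside a single null set of $\theta$. Put $\varepsilon_j=\sum_{i\ge j}\|F_i\|_2$.

*Size and termination.* Adding $h$ multiplies $\Psi$ by $r^{-1}$ times the $*$-distance from $Y_h$ to the current span. So if no deletion more than doubles $\Psi$, each $Y_{h_j}$ with $j>k$ is at $*$-distance at least $r/2$ from the span of the others. For $v=\sum_jx_jY_{h_j}$ this gives
$$\|v\|_*\ge r|x_j|/2,\qquad j>k.\tag{A.4}$$

Every $Y_h$ with $h\in\mathcal H$ lies within $\varepsilon_j$ of a fixed space of dimension $j-1$. If $J-k\ge j$, some combination of $j$ of the added functions, with $|x|_1=1$, therefore has $L^2$ norm at most $\varepsilon_j$. By (2.2) and (A.4),
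$$r^2/(4j^2)\le\varepsilon_j^2+r^2n^{-\epsilon}.$$
For any $0<c<\epsilon/2$, this is false when $j=\lceil n^c\rceil$ and $n$ is large. Hence $J=n^{o(1)}$. In the analytic case, Taylor polynomials on a finite cover of $\mathcal H$ allow us to replace $\varepsilon_j$ by $C\exp(-cj^{1/s})$, which gives $J=O(\log^sn)$.

The search adds a point only when no deletion is available, so for each large $n$ the size stays bounded. Then $\Psi$ is bounded by Hadamard's inequality. Since $\Psi$ more than doubles at each step, the search ends.

*Condition C3.* The $*$-Gram matrix of $Y_{h_1},\dots,Y_{h_k}$ has a nonsingular limit, so
$$\sum_{j\le k}|x_j|\le C\Big(\|v\|_*+\sum_{j>k}|x_j|\Big).\tag{A.5}$$
With (A.4) this gives $|x|_1\le CJ\|v\|_*/r$. By (2.2), $\|v\|_2^2=\{1+O(J^2n^{-\epsilon})\}\|v\|_*^2$. Consequently
$$\|v\|_q\le C|x|_1\le CJ\|v\|_2/r,\qquad v\in V.\tag{A.6}$$
Take $2\delta=1-1/q-\gamma$. Then $\Lambda_n=n^\delta/r$, and C3 follows.

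*The residuals.* Let $v=\sum x_jY_{h_j}$ be the $*$-projection of $Y_h$ on $V$. Stability under addition gives $\|Y_h-v\|_*\le2r$. Exchanging $h_j$ for $h$ multiplies $\Psi$ by at least $|x_j|$, so $|x_j|\le2$ for $j>k$. By (A.5), $|x|_1\le CJ$. It follows that $\|Y_h-v\|_q\le CJ$ and, by (2.2), that $\|Y_h-v\|_2\le3r$.

The function $U_h$ is $Y_h-v$ minus its projection on $V$. Applying (A.6) to that projection, we get
$$\|U_h\|_2\le3r,\qquad\|U_h\|_q\le CJ\le3r\Lambda_n .$$
So Theorem 1 applies with $r_h=3r$, which proves (d). The bound on $\sigma$ in (b) follows from (A.2).

*Uniformity.* Choose $K=n^{o(1)}$ with $(K+1)\varepsilon_{K+1}\le n^{-4}$, and let $e(h)=(e_1(h),\dots,e_K(h))$. From the vectors $e(h)$, $h\in\mathcal H$, choose a basis $e(\tilde h_1),e(\tilde h_2),\dots$ of their span that has maximal volume. By Cramer's rule, $e(h)=\sum_iy_i(h)e(\tilde h_i)$, with continuous coefficients satisfying $|y_i|\le1$. Therefore
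$$Y_h=\sum_iy_i(h)Y_{\tilde h_i}+R_h,\qquad|R_h|\le\bar R:=(K+1)\sum_{j>K}|F_j|,\qquad\|\bar R\|_2\le n^{-4}.\tag{A.7}$$

Apply Theorem 1 to the points $\tilde h_i$, and define $G_n(h)=\sum_iy_i(h)G_n(\tilde h_i)$. Write $\hat f$ for the least squares fit of a response $f$. The error $P\hat f-Pf$ is linear in $f$. With probability tending to one, $\|\hat f\|_2\le2(P_nf^2)^{1/2}$ for every $f$. So $R_h$ contributes $O_p(n^{-4})$ to the error, uniformly in $h$, and the approximation in (c) follows.

The functions $U_h$ and $\sum_iy_i(h)U_{\tilde h_i}$ differ by at most $n^{-4}$ in $L^2$, and both have $L^q$ norm at most $n^{o(1)}$. So (A.1) gives the assertion about covariances. Finally, $\sup_h|G_n(h)|\le\sum_i|G_n(\tilde h_i)|=O_p(rn^{o(1)})$, which completes (b). ∎

### A.3. Proof of Proposition 1

We use the following fact here and in Section A.4.

(F) *Variables that agree, with probability tending to one, with variables of variance at most $1-c$, where $c>0$, cannot converge to $\mathcal N(0,1)$.*

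It follows from Fatou's lemma applied to the squared difference of two independent copies.

Let $\Theta=\{0,1,\dots\}$, $\ell_y(i)=1\{i\ge1\}$, $\mathcal H=[0,\pi]$, $k=1$ and $h_1=0$. With $w_i=2^{i/q}/i$ and a small $c_0>0$, put
$$\nu_h(i)=c_02^{-i}\{1+w_i(1-\cos ih)\},\qquad i\ge1,$$
and place the remaining mass at $0$. Then $p(i)=2^{-i}$ and $Y_h(i)=1+w_i(1-\cos ih)$. This family is bounded in $L^q(p)$ and, since $q>2$, analytic in $L^2(p)$. For independent draws, $\sigma(h)=\|U_h\|_2$.

Let $1_i$ be the indicator of $\{i\}$. We have $(2/\pi)\int_0^\pi Y_h\cos(ih)\,dh=-w_i1_i$. So the unit vector $u_i=2^{i/2}1_i$ lies within $2i\,2^{i(1/2-1/q)}\sup_h\sigma(h)$ of $V$. Let $I=\lceil(1+\epsilon)\log_2n\rceil$, with $\epsilon$ small. Since $\gamma>1-1/q$, these distances are at most $n^{-c}$ for some $c>0$, all $i\le I$, and all large $n$.

It follows that $\dim V\ge I$. Also, as $U_h\perp V$,
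$$\|U_h1\{\theta\le I\}\|_2^2=\sum_{i\le I}\{P(U_hu_i)\}^2\le In^{-2c}\sigma^2(h).$$
With probability tending to one, all the draws are less than $I$. The fit is then nonunique, and the linear term agrees with a variable whose variance tends to zero. Now apply (F). ∎

### A.4. Proof of Theorem 3

Write $\|\cdot\|$ for the norm in $L^2(0,\infty)$. For distinct positive $\lambda_j$, orthonormalizing the functions $e^{-\lambda_jt}$ gives the classical Malmquist–Takenaka functions $\varphi_j$, whose Laplace transforms are
$$\Phi_j(z)=\frac{\sqrt{2\lambda_j}}{z+\lambda_j}\prod_{i<j}\frac{z-\lambda_i}{z+\lambda_i}.$$
In particular, the residual of $e^{-\lambda_{J+1}t}$ after projection on the first $J$ exponentials is $\Phi_{J+1}(\lambda_{J+1})\varphi_{J+1}$. Its norm is
$$(2\lambda_{J+1})^{-1/2}\prod_{j\le J}\left|\frac{\lambda_{J+1}-\lambda_j}{\lambda_{J+1}+\lambda_j}\right|.\tag{A.8}$$

**Lemma 2.** *Let $\psi$ be a linear combination of $e^{-\lambda_jt}$, $j\le J$, with $0<\lambda_j\le b'$. Put $\Pi(\zeta)=\prod_j(\lambda_j+\zeta)/(\lambda_j-\zeta)$.*

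*(i) For $0\le\zeta<\min\lambda_j$, $\|\psi e^{\zeta t}\|\le\Pi(\zeta)\|\psi\|$ and $\|\psi e^{-\zeta t}\|\ge\|\psi\|/\Pi(\zeta)$.*

*(ii) For $t_0\ge0$, $\sup_{t\ge0}|\psi(t)|\le e^{C\sqrt J}\|\psi\|_{L^2(t_0,\infty)}$, where $C$ depends only on $b'$ and $t_0$.*

**Proof.** (i) The transform of $\psi$ is $F(z)=S(z)/\prod(z+\lambda_j)$, where $S$ is a polynomial of degree less than $J$. Let $\psi^*$ have transform $F^*(z)=S(-z)/\prod(z+\lambda_j)$. By Plancherel's theorem, $\|\psi^*\|=\|\psi\|$. Moreover,
$$|F(-\zeta+i\omega)|=|F^*(\zeta-i\omega)|\prod_j\left|\frac{\lambda_j+\zeta-i\omega}{\lambda_j-\zeta+i\omega}\right|\le\Pi(\zeta)\,|F^*(\zeta-i\omega)|.$$
Hence $\|\psi e^{\zeta t}\|\le\Pi(\zeta)\|\psi^*e^{-\zeta t}\|\le\Pi(\zeta)\|\psi\|$. The second inequality follows from $\|\psi\|^2\le\|\psi e^{\zeta t}\|\,\|\psi e^{-\zeta t}\|$.

(ii) With $R=2b'\sqrt J$, we have $\varphi_j(-t_0)=(2\pi i)^{-1}\oint_{|z|=R}e^{-zt_0}\Phi_j(z)\,dz$. Therefore
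$$|\varphi_j(-t_0)|\le2\sqrt{2b'}\,e^{Rt_0}\Big(\frac{R+b'}{R-b'}\Big)^J\le e^{C\sqrt J}.$$
By the Cauchy–Schwarz inequality, $|\psi(-t_0)|\le e^{C\sqrt J}\|\psi\|$. Apply this to the translate $\psi(\cdot+t_0+t)$, which lies in the same span. ∎

*Comparison of norms.* Let $w=p/\pi_{h_1}$. By (2.4), $a_1\le w\le C$ and $Y_h=c(h)e^{-\lambda(h)T}e^{\alpha T}/w$. So every $v$ in the span of $V$ and $Y_h$ has the form $v=\psi(T)e^{\alpha T}/w$, where $\psi$ has exponents $\lambda_1,\dots,\lambda_J$ and $\lambda_{J+1}=\lambda(h)$. We claim that, for fixed $q\ge2$ and $\zeta=\alpha(1-2/q)$,
$$\|v\|_2=e^{o(J)}\|\psi\|,\qquad\|v\|_q\le e^{o(J)}\,\Pi(\zeta)\,\|v\|_2.\tag{A.9}$$

The factor $w$ changes these norms by at most a power of $J$, and the extra exponent changes $\Pi$ by a bounded factor, so we may ignore both. Fix a small $\epsilon>0$. Choose $t_0$ such that $|\log f_T(t)+2\alpha t|\le2\epsilon t$ for $t\ge t_0$. By Lemma 2,
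$$\int|\psi(T)e^{\alpha T}|^q\pi_{h_1}\le e^{q\alpha t_0}\sup|\psi|^q+\int_0^\infty|\psi e^{(\zeta+\epsilon)t}|^q\,dt\le\big\{e^{C\sqrt J}\,\Pi(\zeta+\epsilon)\|\psi\|\big\}^q,$$
$$\int|\psi(T)e^{\alpha T}|^2\pi_{h_1}\ge\int_{t_0}^\infty\psi^2e^{-2\epsilon t}\,dt\ge e^{-C\sqrt J}\|\psi e^{-\epsilon t}\|^2\ge e^{-C\sqrt J}\,\Pi(\epsilon)^{-2}\|\psi\|^2.$$
Both $\log\Pi(\epsilon)$ and $\log\{\Pi(\zeta+\epsilon)/\Pi(\zeta)\}$ are $O(\epsilon J)$. As $\epsilon$ is arbitrary, (A.9) follows.

*A consequence of C4.* For $f$ centered in $L^2(\pi_{h_l})$, let $u=(I-Q_l)^{-1}f$. In the norm of that space, the asymptotic variance of $f$ is $\|u\|^2-\|Q_lu\|^2$. This is at least $\|f\|^2(1-\|Q_l\|)/(1+\|Q_l\|)$. So for some $c>0$,
$$\Sigma(f,f)\ge c\sum_la_l{\rm Var}_{\pi_{h_l}}(f),\qquad\text{and hence}\qquad\sigma^2(h)\ge c\|U_h\|_2^2.\tag{A.10}$$

*Proof of (a).* By (A.9) with $q=3$, $\|U_h\|_3\le e^{CJ}\|U_h\|_2$. So (A.2) gives $\sigma^2(h)\le CJ\|U_h\|_2^2$. Since $\|U_h\|_2=\inf_{v\in V}\|Y_h-v\|_2$, the product formula follows from (A.8)–(A.10).

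For the design problem, put
$$\mathcal G(z,x)=\log\left|\frac{z+x}{z-x}\right|,\qquad u(z)=\sum_{j\le J}\mathcal G(z,\lambda_j),\qquad\tau=\min_{[\alpha,b]}u,$$
so that $\sup_h\sigma(h)=e^{o(J)}e^{-\tau}$. The potential $u_\xi(z)=\int\mathcal G(z,x)\,\xi(dx)$ is continuous, and $u_\xi(0)=0$. Substituting $y=x^2$, we find for real $z$ that
$$u_\xi'(z)=\frac b{\mathsf K'}\ {\rm p.v.}\!\int_{\alpha^2}^{b^2}\frac{dy}{(y-z^2)\sqrt{(y-\alpha^2)(b^2-y)}}.$$
This equals $(\pi b/\mathsf K')\{(\alpha^2-z^2)(b^2-z^2)\}^{-1/2}$ on $[0,\alpha)$ and vanishes on $(\alpha,b)$. Hence
$$u_\xi=\frac{\pi\mathsf K}{\mathsf K'}\ \text{ on }[\alpha,b],\qquad u_\xi'(0)=2\int\frac{\xi(dx)}x=\frac{\pi}{\alpha\mathsf K'}.\tag{A.11}$$

By the symmetry of $\mathcal G$, $\tau\le\int u\,d\xi=\pi J\mathsf K/\mathsf K'$. Conversely, suppose the empirical distribution of the $\lambda_j$ tends to $\xi$. For each $M$, the average $J^{-1}\sum_j\min\{\mathcal G(z,\lambda_j),M\}$ converges uniformly on $[\alpha,b]$ to $\int\min\{\mathcal G(z,x),M\}\,\xi(dx)$. By Dini's theorem, this increases uniformly to $\pi\mathsf K/\mathsf K'$ as $M\to\infty$. So $\tau/J\to\pi\mathsf K/\mathsf K'$.

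*Proof of (b).* Since $J\le A_n/(4\kappa)=O(\log n)$, C2 holds and $e^{o(J)}=n^{o(1)}$. With $\zeta=\alpha(1-2/q)$,
$$\log\Pi(\zeta)\le\sum_j\frac{2\zeta}{\lambda_j-\zeta}\le\frac{2\zeta}{1-\zeta/\alpha}\sum_j\frac1{\lambda_j}=\Big(\frac12-\frac1q\Big)\frac q2A_n .$$
Choose $q>2$ so that $(q/2)\limsup A_n/\log n<1$. Then (A.9) gives the inequality of C3 on the whole span of $V$ and $Y_h$. So Theorem 1 applies with $r_h=\|U_h\|_2$, which is positive outside the skeleton. By (A.10), $r_h/\sigma(h)$ is bounded.

*Proof of (c).* Now $\|v\|_2^2=2\alpha\|\psi\|^2$ exactly, so $U_h$ is a multiple of $\varphi_{J+1}(T)e^{\alpha T}$. Let $X$ have density $\varphi_{J+1}^2$. Then
$$P(U_h^21\{T>t\})=\sigma^2(h)\Pr(X>t).\tag{A.12}$$

Since $A_n\le4J$, we have $J\to\infty$. Pass to a subsequence along which $\lambda(h)\to\lambda_0$ and the empirical distribution of the $\lambda_j$ tends to some $\mu$. By Plancherel's theorem,
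$$Ee^{-iyX/J}=\frac1{2\pi}\int\Phi_{J+1}(i\omega+iy/J)\,\overline{\Phi_{J+1}(i\omega)}\,d\omega .$$
We have $(i\omega-x)/(i\omega+x)=-\exp\{-2i\arctan(\omega/x)\}$, and the integrand is bounded by $C/(1+\omega^2)$. By dominated convergence,
$$Ee^{-iyX/J}\to\int\frac{\lambda_0\,e^{-iy\chi(\omega)}}{\pi(\lambda_0^2+\omega^2)}\,d\omega,\qquad\chi(\omega)=\int\frac{2x}{x^2+\omega^2}\,\mu(dx).$$
Thus $X/J$ converges in distribution to $\chi(W)$, where $W$ is Cauchy. The support of the limit contains $\chi(0)=\lim A_n/(2\alpha J)$.

Choose $\epsilon>0$ with $A_n\ge(1+2\epsilon)\log n$ for large $n$, and put $t_n=(1+\epsilon)\log n/(2\alpha)$. Then $\limsup t_n/J<\chi(0)$, so $\liminf\Pr(X>t_n)>0$. On the other hand, the probability that some draw has $T>t_n$ is at most $n^{-\epsilon}$. So, with probability tending to one, the linear term equals $n^{1/2}P_n(U_h1\{T\le t_n\})/\sigma(h)$. By (A.12), the variance of this variable is eventually at most $1-c$ for some $c>0$. Now apply (F).

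*Proof of (d).* Take $J=\lfloor c\log n\rfloor$ with $c<\mathsf K'/(2\pi)$, and let $\lambda_j$ be the $(j-1)/J$ quantile of $\xi$. By (A.11), $A_n\sim2\pi J/\mathsf K'$, so (b) applies. By (a), $\sup_h\sigma(h)=n^{-c\pi\mathsf K/\mathsf K'+o(1)}$. The exponent $c\pi\mathsf K/\mathsf K'$ can be made arbitrarily close to $\mathsf K/2$.

For the converse, take any skeleton. The function $u-\tau\mathsf K'u_\xi/(\pi\mathsf K)$ is harmonic on the right half-plane with $[\alpha,b]$ removed. Its lower limits are nonnegative on $[\alpha,b]$, on the imaginary axis, and at infinity. By the minimum principle it is nonnegative. Divide by real $z$, let $z\downarrow0$, and use (A.11) to get
$$2\sum_j\frac1{\lambda_j}\ge\frac{\tau}{\alpha\mathsf K},\qquad\text{that is,}\qquad\tau\le\frac{\mathsf KA_n}2 .$$
Since $J\le A_n/(4\kappa)$, for every $\epsilon>0$ we have $\sup_h\sigma(h)\ge C_\epsilon^{-1}\exp\{-(\mathsf K/2+\epsilon)A_n\}$. The bound $\sup_h\sigma(h)=O(n^{1/2-\gamma})$ therefore forces $\liminf A_n/\log n\ge(2\gamma-1)/\mathsf K>1$. ∎

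### A.5. Proof of Proposition 2

Take any sequence $h=h^{(n)}$ with $U_h\ne0$, and let $u_n=U_h/\|U_h\|_2$. These unit vectors lie in the closed span of the family. For each fixed $h'$, $P(u_nY_{h'})=P(u_nU_{h'})\to0$. Hence $u_n\to0$ weakly in $L^2(p)$, and therefore weakly in each $L^2(\pi_{h_l})$.

The operator $S_l=\sum_{g\ge1}(Q_l^g+Q_l^{*g})$ is compact, so $S_lu_n\to0$ in norm. The contribution of chain $l$ to $\Sigma$ is $a_l$ times the form of $I+S_l$ on centered functions. It follows that $\Sigma(u_n,u_n)\to1$, which is the first assertion.

For $v\in V$, put $|v|_0^2=\sum_la_l{\rm Var}_{\pi_{h_l}}(v)$. Since $P(u_nv)=0$, we have $|\Sigma(u_n,v)|\le o(1)|v|_0$, uniformly in $v$. By (A.10),
$$\Sigma(u_n+v,u_n+v)\ge1-o(1)-o(1)|v|_0+c|v|_0^2\ge1-o(1).$$
This gives the second assertion. ∎

### A.6. Proof of Proposition 3

Let $\omega=D/\hat D$, so that $\|\omega-1\|_\infty=O_p(N^{-1/2})$. For a response $f$, let $\check f$ minimize $P_n\{\omega^2(f-v)^2\}$ over $v\in V$. Put $\mathcal Lf=\tilde P_N(\omega f)-Pf$. The quantity to be bounded is $\mathcal D(Y_h)$, where
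$$\mathcal D(f)=\tilde P_N\{\omega(\check f-f)\}-P(\hat f-f)=\mathcal L\check f-\mathcal Lf+P(\check f-\hat f).$$
The map $\mathcal D$ is linear and vanishes on $V$. By (A.7), $\mathcal D(Y_h)=\sum_iy_i(h)\mathcal D(U_{\tilde h_i})+\mathcal D(R_h)$.

For $v=\check f-\hat f$, the two sets of normal equations give $P_nv^2=P_n\{(1-\omega^2)v(\check f-f)\}$. So, with probability tending to one, every $f$ satisfies
$$\|\check f\|_2\le C(P_nf^2)^{1/2},\qquad\|\check f-\hat f\|_2\le C\|\omega-1\|_\infty(P_nf^2)^{1/2}.$$
Also $|\mathcal Lf|\le|(\tilde P_N-P)f|+\|\omega-1\|_\infty\tilde P_N|f|$. By (A.2) and (A.7),
$$|\mathcal L\phi|=O_p(N^{-1/2}n^{o(1)}),\qquad\sum_i|\mathcal LU_{\tilde h_i}|=O_p(rN^{-1/2}n^{o(1)}),\qquad\sup_h|\mathcal LR_h|=O_p(n^{-4}).$$
By Markov's inequality, $\sum_i(P_nU_{\tilde h_i}^2)^{1/2}=O_p(rn^{o(1)})$ and $(P_n\bar R^2)^{1/2}=O_p(n^{-4})$. Combining these bounds gives $\sup_h|\mathcal D(Y_h)|=O_p(rN^{-1/2}n^{o(1)})$, which is the first assertion. The second follows from Theorem 2(b).

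For the pilot run, take $4<q'<q$. Interpolation between $L^2$ and $L^q$ gives $\sum_j\|F_j\|_{q'}<\infty$. By (A.1) with exponent $q'/2$,
$$E|(\tilde P_N-P)(F_iF_j)|\le CN^{-1/2}\|F_i\|_{q'}\|F_j\|_{q'}.$$
Sum over $i$ and $j$, including the bounded functions $Y_{h_1},\dots,Y_{h_k}$ among the $F$'s, and use the bound on $\omega$. The left side of (2.2) is then uniformly $O_p(N^{-1/2})$. This suffices, because $N^{-1/2}\le r^2n^{-(c'-4\gamma+2)/2}$. ∎
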